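\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Wc}{W_{\mathcal C}}
\newcommand{\Wm}{W_{\rm MNI}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

\title{Multiclass Benign Overfitting Is the Exception:\\ Failure for Almost Every Teacher, and the Label Code That Repairs It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing proofs of benign overfitting in the Gaussian multinomial logistic model assume orthogonal class vectors of equal norm. We show that the phenomenon almost never survives the removal of this symmetry. For any number $k\ge3$ of classes and \emph{any} sequence of covariance matrices, the multiclass support vector machine (SVM), which is the limit of gradient descent on the cross-entropy loss, is inconsistent for almost every choice of class vectors. So is the minimum-norm interpolator, and so is every minimum-norm classifier defined by convex, label-symmetric margin constraints on score differences. We also determine exactly which class geometries admit some covariance under which overfitting is benign. The test error can be close to one while the Bayes error is close to zero, even for orthogonal class vectors of nearly equal norm. Finally, we give a repair. If the labels are encoded by the Green's function of the graph of class confusions, then under the usual spectral conditions minimum-norm interpolation has zero training error and is consistent for every nondegenerate geometry. This code is unique up to scale and can be learned from the data.
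\end{abstract}

\section{Introduction}

A linear classifier can fit noisy labels perfectly and still approach the Bayes error. For two classes with Gaussian features, this happens when the covariance has a few strong directions that carry the signal and many weak ones that absorb the noise \cite{MNS,MRSY}.

Wang, Muthukumar and Thrampoulidis \cite{WMT} asked whether the same holds with more classes. They proved that under strong overparameterization the multiclass SVM makes the same predictions as the minimum-norm interpolator (MNI). They then proved that both are consistent in the multinomial logistic model (MLM), under the same spectral conditions as for two classes. The second result assumes that the class vectors, which we call the \emph{teacher}, are orthogonal and have equal norm. Later work with a growing number of classes keeps this assumption \cite{SAS,WS}.

It is natural to regard the assumption as a convenience. We show that it is what makes the result true. With two classes the teacher is a single direction, and Gaussian symmetry prevents the loss function from biasing it. With three or more classes the teacher is a simplex, and the classifier must also recover its shape. Interpolation distorts that shape, and the covariance can compensate only in exceptional cases.

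\subsection{Our Contributions}

\noindent$\bullet$~Our main result (Theorem~\ref{thm:main}) is that for $k\ge3$ and every sequence of covariances, overfitting is harmful for almost every teacher. There is no assumption on the spectrum, and the SVM need not equal the MNI. The result covers a general family of training rules that contains both.

\noindent$\bullet$~We give a necessary and sufficient condition on the teacher for the existence of \emph{any} covariance that makes overfitting benign (Theorem~\ref{thm:balance}). For the MNI it fails almost everywhere, and for three classes it holds exactly when the class vectors form an isosceles triangle. For the SVM it fails on a nonempty open set (Proposition~\ref{prop:which}).

\noindent$\bullet$~The failure can be nearly total. In the ensemble of \cite{WMT}, multiplying a few of the norms by $1+\epsilon$ can raise the test error above $1-\epsilon$ while the Bayes error stays below $\epsilon$ (Theorem~\ref{thm:total}).

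\noindent$\bullet$~We identify the unique label code under which interpolation is benign, and we estimate it from the sample (Theorem~\ref{thm:repair}).

\subsection{Related Work}

\paragraph{Benign overfitting in classification}
The regression theory of \cite{BLLT} was carried over to binary classification with Gaussian features in \cite{MNS,MRSY}, and to symmetric multiclass teachers in \cite{WMT,SAS,WS}. Equivalences between losses in high dimension are proved in \cite{HMX,WMT,LM}. Our results agree with all of these, since symmetric teachers belong to our exceptional set.

\paragraph{Negative results}
The closest work in spirit is Shamir's \cite{Sha}. He showed that interpolation is generally biased in misspecified regression. He also showed that, when a fixed block of features is joined to nearly orthogonal noise features, the binary SVM minimizes a squared hinge loss on that block. From this he drew favorable conclusions for binary classification. The loss $\ell$ below is the multiclass form of his squared hinge, and Theorem~\ref{thm:balance}(b) uses his type of construction. Our lower bounds concern a well-specified model and assume no such block structure. For binary logistic regression, \cite{WBTY} proves that interpolation is miscalibrated, and that its classification error decays slowly for certain covariances.

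\paragraph{Bias of least squares, and label codes}
For one Gaussian index, a misspecified loss still recovers the direction \cite{Bri,LD}. With several classes, least squares is known to be biased \cite[\S4.2]{HTF}. In the isotropic MLM, the matrix $L$ below already appears in the formulas of \cite{TOS} for class averaging and underparameterized least squares. What we add is that the bias persists for every covariance and every rule, including training with the correctly specified cross-entropy loss. The effect of the label encoding on binary interpolation is studied in \cite{BW}, and class-dependent margins in \cite{LDAM,VS}. Our estimator of the code is the matrix scaling of \cite{Guo}. The new point is that it preserves zero training error.

\subsection{Organization}
Section~\ref{sec:setting} describes the model. Sections~\ref{sec:geometry}--\ref{sec:benign} state the results and Section~\ref{sec:proofs} proves the theorems. The appendices treat collinear teachers and specific geometries.

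\paragraph{Notation}
Let $\V=\{f\in\R^k:\sum_cf_c=0\}$ and let $P$ be the orthogonal projector onto $\V$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $A^+$ for the pseudoinverse. PSD means symmetric and positive semidefinite. The recession cone of a closed convex set $C$ is $\rec C$. The number of classes $k\ge3$ is fixed. Constants $c,C$ never depend on $n$, $p$ or $\Sigma$.

\section{Problem setting}\label{sec:setting}

\subsection{Data model}
We observe $n$ independent copies of $(x,y)$, where $x\sim\mathcal N(0,\Sigma)$ in $\R^p$, $\Sigma\succ0$, $p\ge n$, and
\[
\Pro(y=c\mid x)=\pi_c(h),\qquad h=Mx,\qquad \pi_c(h)=e^{h_c}\Big/\sum_je^{h_j}.
\]
The rows of the teacher $M\in\R^{k\times p}$ are the class vectors. Shifting all rows by one vector changes nothing, so we take $M=PM$. The \emph{geometry} of the teacher is $\Gamma=\E hh^\top$. It is \emph{nondegenerate} if it has rank $k-1$. The symmetric teachers of \cite{WMT} have $\Gamma\propto P$, the Gram matrix of a simplex equiangular tight frame (ETF).

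Put $z=\Sigma^{-1/2}x$, and put $\bar W=W\Sigma^{1/2}$ for any $k\times p$ matrix $W$. The matrices $X,Z,H,Y$ have columns $x_i,z_i,h_i,Pe_{y_i}$. Define
\[
L=L(\Gamma)=\E\big[\diag\pi(h)-\pi(h)\pi(h)^\top\big].
\]
This is the Laplacian of the \emph{confusion graph}, the complete graph on the classes with weights $\omega_{cj}=\E[\pi_c(h)\pi_j(h)]>0$. It is positive definite on $\V$, and Stein's lemma gives $\E[e_yz^\top]=L\bar M$.

Our running example is the \emph{bi-level ensemble} of \cite{MNS,WMT}, with parameters $m>1$, $0<r<1$ and $0<q<m-r$. Here $p=n^m$, the top $n^r$ eigenvalues equal $n^{m-q-r}$, and the others are equal, with $\tr\Sigma=p$. The class vectors lie in the top eigenspace.

\subsection{Classification error}
A classifier $W$ predicts $\arg\max_c(Wx)_c$. Its excess error $\Ex(W)$ is its test error minus the Bayes error, which $M$ attains. A sequence of classifiers is \emph{consistent} if $\Ex\to0$ in probability.

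\subsection{Classification algorithms}
\begin{definition}
A \emph{rule} $\mathcal C$ is a family of nonempty closed convex sets $C_1,\dots,C_k\subset\V$ with two properties. Permuting coordinates by $\sigma$ maps $C_y$ onto $C_{\sigma(y)}$, and the margin $\inf\{f_1-f_2:f\in C_1\}$ is positive. We rescale so that the margin is $1$. The rule returns
\[
\Wc=\arg\min\|W\|\quad\text{subject to}\quad Wx_i\in C_{y_i}\ \text{ for all }i.
\]
\end{definition}
Since $p\ge n$, this classifier exists almost surely, and it has zero training error.

\paragraph{Multiclass SVM} Here $C_y=\{f\in\V:f_y-f_c\ge1\text{ for all }c\ne y\}$. Gradient descent on the cross-entropy loss converges to this classifier in direction \cite{Sou}.

\paragraph{MNI} Here $C_y=\{Pe_y\}$, so $\Wm=Y(X^\top X)^{-1}X^\top$. Its predictions are those of one-hot interpolation.

\paragraph{Other losses} Take a convex, label-symmetric loss of the score differences that attains its minimum, and whose minimizers have a positive margin. Its limit under vanishing weight decay is a rule, with $C_y$ the set of minimizers. Examples are the Weston--Watkins and Crammer--Singer hinge losses and cross-entropy with label smoothing.

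\section{Geometries that admit benign overfitting}\label{sec:geometry}

\subsection{A key condition}
Let $\Pi_y$ be the projection onto $C_y$. For $f\in\V$ and $a\ge0$ set
\[
b(f,y)=\Pi_y(f)-f,\qquad \ell(f,y)=\tfrac12\|b(f,y)\|^2,\qquad R(a,\Gamma)=\E\big[b(ah,y)h^\top\big].
\]
Thus $b(ah,y)$ is the smallest correction that makes the scaled Bayes scores fit the label $y$.

\begin{definition}
A geometry $\Gamma$ is \emph{balanced} for $\mathcal C$ if $R(a,\Gamma)$ is PSD for some $a\ge0$.
\end{definition}

\begin{theorem}\label{thm:balance}
Fix a rule and a nondegenerate geometry $\Gamma$.
\begin{itemize}
\item[(a)] If $\Gamma$ is not balanced, there is $\epsilon>0$ such that
\[
\inf_{p,\Sigma,M}\Pro\big(\Ex(\Wc)\ge\epsilon\big)\to1\qquad\text{as }n\to\infty.
\]
The infimum is over all $p\ge n$, all $\Sigma\succ0$ and all teachers with geometry $\Gamma$.
\item[(b)] If $\Gamma$ is balanced, then $\Wc$ is consistent along some sequence $(\Sigma_n,M_n)$ with geometry $\Gamma$.
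\end{itemize}
\end{theorem}

Symmetry of $R$ imposes $\binom{k-1}2$ equations. For two classes there are none, which is why the obstruction is invisible in the binary theory.

\subsection{The condition for the MNI and the SVM}
\begin{proposition}\label{prop:which}
\begin{itemize}
\item[(a)] For the MNI, $\Gamma$ is balanced if and only if $L\Gamma=\Gamma L$. Such geometries form a closed set of measure zero. For $k=3$, a nondegenerate $\Gamma$ is balanced if and only if two of the three numbers $\E(h_c-h_j)^2$, $c<j$, are equal.
\item[(b)] For the SVM, the unbalanced nondegenerate geometries form an open set. For almost every $\Gamma_0$, this set contains $\epsilon^2\Gamma_0$ for all small $\epsilon>0$. It also contains geometries of arbitrarily large trace.
\end{itemize}
\end{proposition}

\section{Generalization lower bounds}

\subsection{Almost every teacher}
Fix $d\ge k-1$. Let $\Sigma_n$ be any covariances, and let $V_n\in\R^{p\times d}$ be any matrices with orthonormal columns. The labels will depend on the $d$ standardized features $g=V_n^\top z$. For $\Theta\in\V^d$, that is, a $k\times d$ matrix with columns in $\V$, consider the teacher with
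\[
h=\Theta g,\qquad \bar M=\Theta V_n^\top,\qquad\Gamma=\Theta\Theta^\top.
\]
The teacher of \cite{WMT} is the case $d=k$, $\Theta=P$.

\begin{theorem}\label{thm:main}
For every rule and every sequence $(\Sigma_n,V_n)$, the set of $\Theta\in\V^d$ for which $\Wc$ is consistent has Lebesgue measure zero.

More precisely, there is a subsequence, depending only on $(\Sigma_n,V_n)$, with the following property. For almost every $\Theta$ there is $\epsilon>0$ such that $\Pro(\Ex(\Wc)\ge\epsilon)\to1$ along it. In the bi-level ensemble one can take the whole sequence.
\end{theorem}

These problems can be statistically easy. In the bi-level ensemble with $q<1-r$, minimize the cross-entropy over the ball $\|W\|\le\|M\|$. The usual Rademacher bound gives excess cross-entropy $O_P(\|M\|\sqrt{\tr\Sigma/n})=o_P(1)$, so this classifier is consistent for every $\Theta$. Training the same loss to completion is inconsistent for almost every $\Theta$.

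\subsection{The size of the failure}
\begin{theorem}\label{thm:total}
For every $\epsilon\in(0,1)$ there are $k$ and a choice of orthogonal class vectors (before centering), with norms within a factor $1+\epsilon$ of each other, such that the following holds in every bi-level ensemble with $1-r<q<1-r+\frac{m-1}2$. The Bayes error is at most $\epsilon$, and for every rule the test error of $\Wc$ is at least $1-\epsilon$ with probability tending to one.
\end{theorem}
For exactly equal norms, the SVM and the MNI are consistent throughout this range \cite[Corollary 4]{WMT}.

\section{Conditions for benign overfitting}\label{sec:benign}

We now let the targets depend on the problem. A \emph{code} is a nonzero $k\times k$ matrix $T=PTP$. The minimum-norm interpolator of the targets $Te_{y_i}$ is $T\Wm$. For $p>n$, let $\lambda_*>0$ be such that $S=\Sigma(\Sigma+\lambda_*I)^{-1}$ has trace $n$.

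\begin{assumption}\label{ass}
There are $\varsigma=\varsigma_n\in(0,1]$ with $\|\bar M(S-\varsigma I)\|=o(\varsigma)$ and $\tr S^2=o(n\varsigma^2)$.
\end{assumption}

In the language of \cite{MNS}, the signal has survival $\varsigma$ and the contamination is of smaller order. In the bi-level ensemble, $\lambda_*\sim p/n$, $\varsigma\asymp\min(1,n^{1-q-r})$ and $\tr S^2=n^r\varsigma^2+O(n^2/p)$. So the assumption holds whenever $q<1-r+\frac{m-1}2$, which is the range of consistency for two classes \cite{MNS}.

\begin{theorem}\label{thm:repair}
Fix a nondegenerate $\Gamma$ and suppose Assumption~\ref{ass} holds.
\begin{itemize}
\item[(a)] We have $\|\bar W_{\rm MNI}/\varsigma-L\bar M\|\to0$ in probability. The classifier $T\Wm$ is consistent if and only if $T$ is a positive multiple of $L^+$.
\item[(b)] The classifier $L^+\Wm$ has zero training error.
\item[(c)] Hold out $\lceil\sqrt n\,\rceil$ samples and let $W'$ be the MNI of the others. Let $\hat T=P\hat TP$ minimize the cross-entropy of $x\mapsto TW'x$ on the held-out samples. Then $\hat T\Wm$ is consistent, and it classifies all $n$ samples correctly with probability tending to one.
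\end{itemize}
\end{theorem}

By (a), one-hot interpolation is consistent exactly when all the weights $\omega_{cj}$ are equal. For three classes this means that the teacher is a simplex ETF (Appendix~\ref{app:geo}). In that case the symmetry assumption of \cite{WMT} is necessary, up to centering.

The correct margins depend on pairs of classes. The margin $L^+_{yy}-L^+_{cy}$ is $1/k$ times the mean time needed to reach $y$ from $c$ for the Markov chain with jump rates $\omega_{cj}$, since both solve the same linear system.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Preliminaries}
The function $\ell(\cdot,y)$ is convex with gradient $-b(\cdot,y)$, and $b(\cdot,y)$ is $1$-Lipschitz. By symmetry, $b(0,y)=\kappa Pe_y$ for some $\kappa\ge1$. Let $\gap=\max_ch_c-h_y$. For $0<a<a'$,
\begin{gather}
\ell(ah,y)\ge\frac{a^2\gap^2}4,\qquad \langle b(ah,y),h\rangle\le\frac{\kappa^2}{2a}-\frac{a\gap^2}4,\label{eq:gap}\\
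\langle b(ah,y)-b(a'h,y),h\rangle\ge(a'-a)\Big(\frac{\gap}{\sqrt2}-\frac\kappa a\Big)_+^2.\label{eq:curv}
\end{gather}
The first bound holds because $C_y\subset\{f_y\ge f_c\}$. The second follows from $\ell(0,y)\ge\ell(f,y)+\langle b(f,y),f\rangle$. For the third, let $\varrho(a)=\dist(ah,C_y)$. Then $\langle b(ah,y),h\rangle=-\varrho\varrho'$, and convexity gives $\varrho'(a)\ge(\varrho(a)-\varrho(0))/a\ge\gap/\sqrt2-\kappa/a$.

Write $\Wc=BX^\top$ and $F=\Wc X$, with columns $B_i$ and $F_i$. Optimality says that $\langle B_i,f-F_i\rangle\ge0$ for all $f\in C_{y_i}$. Hence
\begin{equation}\label{eq:kkt}
\bar W_{\mathcal C}=BZ^\top\Sigma,\qquad \rho B_i=b(F_i-\rho B_i,\,y_i)\quad\text{for every }\rho\ge0.
\end{equation}

We use two standard facts. First, Bernstein's inequality and a net argument \cite{Ver} give an absolute constant $C_0\ge1$ such that, for deterministic PSD $\Lambda$, with probability at least $1-2e^{-n}$,
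\begin{equation}\label{eq:gram}
\|Z^\top\Lambda Z-(\tr\Lambda)I\|_{\rm op}\le C_0\big(\sqrt n\|\Lambda\|+n\|\Lambda\|_{\rm op}\big).
\end{equation}
In particular $\|AZ\|_{\rm op}\le C(\|A\|+\sqrt n\|A\|_{\rm op})$ for deterministic $A$. Second, suppose random convex functions on a Euclidean space converge pointwise in probability to a function with a unique minimizer. Then their minimizers exist with probability tending to one and converge to it in probability \cite[Theorem 2.7]{NM}.

Call $W$ \emph{$\delta$-aligned with scale $a>0$} if $\|\bar W-a\bar M\|\le\delta a$.

\begin{lemma}\label{lem:align}
Fix a nondegenerate $\Gamma$. For every $\delta>0$ there is $\epsilon>0$ such that every nonzero $W=PW$ with $\Ex(W)<\epsilon$ is $\delta$-aligned. Conversely, the excess error of $\delta$-aligned classifiers tends to zero with $\delta$. Both statements are uniform in $p,\Sigma,M$.
\end{lemma}
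\begin{proof}
The converse holds because $h$ has almost surely no ties. For the first claim, take a sequence with $\Ex\to0$, normalized by $\|\bar W\|=1$. Along a subsequence, $(Wx,h)$ converges in law to $(f,h)$, where $f=Ah+\zeta\in\V$ and $\zeta$ is Gaussian and independent of $h$.

By lower semicontinuity, $f_c\ge f_j$ almost surely on the event that $h_c$ is the largest logit. Therefore $\zeta=0$. Moreover the linear form $f_c-f_j$ is nonnegative where $h_c$ is largest and nonpositive where $h_j$ is largest. It vanishes on the common facet of these two cones, so it equals $a_{cj}(h_c-h_j)$ with $a_{cj}\ge0$. Summing around a triangle of classes shows that its three coefficients agree. Thus $f=ah$, and $a>0$ by the normalization.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:balance}}

\noindent\textbf{Argument sketch.} We do not compute $\Wc$. We assume that it is aligned, and show that this alone determines its dual variables. The first identity in \eqref{eq:kkt} then produces a PSD matrix close to $R(a,\Gamma)$.

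Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_j=0$ for $j>p$. Put
\[
N=\lceil16C_0^2n\rceil+k,\qquad\rho=\sum_{j>N}\lambda_j,\qquad D=n\Sigma/\rho\quad(\text{if }\rho>0).
\]

\begin{lemma}\label{lem:key}
Fix a rule, a nondegenerate $\Gamma$, and $d$. There are $\delta_0,a_0,C>0$ and $\epsilon_n\to0$ such that, for all $\Sigma$, all $M$ with geometry $\Gamma$, and all deterministic $Q\in\R^{p\times d}$ with $\|Q\|_{\rm op}\le1$, the following holds with probability at least $1-\epsilon_n$. If $\Wc$ is $\delta$-aligned with scale $a$ and $\delta\le\delta_0$, then $\rho>0$, $a\le a_0$, and
\begin{itemize}
\item[(i)] $R(a,\Gamma)$ is within $C\delta+\epsilon_n$ of a PSD matrix;
\item[(ii)] $\big\|\bar W_{\mathcal C}D^{-1}Q-\E[b(ah,y)z^\top]Q\big\|\le C\delta+\epsilon_n$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\bar W=\bar W_{\mathcal C}$. Subscripts $\le$ and $>$ denote the coordinates up to and beyond $N$. Let $\nu^2=n\lambda_N^2+\sum_{j>N}\lambda_j^2$. We apply \eqref{eq:gram} to a bounded number of deterministic matrices. We also use $\|H\|\le C\sqrt n$ and $\sum_i\gap_i^2\ge cn$, which hold with probability tending to one.

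\smallskip\noindent\textbf{Step 1: Alignment controls the tail.}
Let $\Pi^\perp$ project onto the orthogonal complement of the row space of $\bar M$. By interlacing, the $j$th eigenvalue of $\Sigma\Pi^\perp\Sigma$ is at least $\lambda_{j+k}^2$. So $\Sigma\Pi^\perp\Sigma\succeq\Lambda$ for some $\Lambda$ with eigenvalues $\min(\lambda_{j+k},\lambda_N)^2$. This matrix satisfies
\[
\tr\Lambda\ge\nu^2,\qquad\|\Lambda\|_{\rm op}\le\frac{\tr\Lambda}{N-k},\qquad\|\Lambda\|\le\frac{\tr\Lambda}{\sqrt{N-k}}.
\]
By \eqref{eq:gram}, $Z^\top\Lambda Z\succeq\frac12\nu^2I$. Therefore
\begin{equation}\label{eq:nuB}
\nu\|B\|\le\sqrt2\,\|BZ^\top\Sigma\Pi^\perp\|=\sqrt2\,\|\bar W\Pi^\perp\|\le\sqrt2\,\delta a.
\end{equation}
Next,
\[
a\|\bar M_>\|^2-\delta a\|\bar M_>\|\le\langle\bar W_>,\bar M_>\rangle=\langle B,\bar M_>\Sigma_>Z_>\rangle\le C\|B\|\sqrt n\,\lambda_N\|\bar M_>\|.
\]
With \eqref{eq:nuB} this gives $\|\bar M_>\|\le C\delta$. Since $\|Z_\le\|_{\rm op}\le C\sqrt n$ and $\|\bar M_>Z_>\|\le C\sqrt n\|\bar M_>\|$, we get
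\begin{equation}\label{eq:head}
\|\bar W_\le Z_\le-aH\|\le C\delta a\sqrt n.
\end{equation}

\noindent\textbf{Step 2: The dual variables.}
We have $F=\bar W_\le Z_\le+BZ_>^\top\Sigma_>Z_>$, and $\|Z_>^\top\Sigma_>Z_>-\rho I\|_{\rm op}\le C\sqrt n\,\nu$ by \eqref{eq:gram}. So \eqref{eq:nuB} and \eqref{eq:head} give $\|F-\rho B-aH\|\le C\delta a\sqrt n$. Let $B(a)$ have columns $b(ah_i,y_i)$. By \eqref{eq:kkt} and the Lipschitz property,
\begin{equation}\label{eq:dual}
\|\rho B-B(a)\|\le C\delta a\sqrt n.
\end{equation}
By \eqref{eq:gap}, $\|B(a)\|\ge ca\sqrt n$. Hence $\rho>0$ if $\delta_0$ is small.

\smallskip\noindent\textbf{Step 3: A PSD matrix.}
The matrix
\[
\Xi=\frac\rho{na}B(\bar W_\le Z_\le)^\top=\frac\rho{na}BZ_\le^\top\Sigma_\le Z_\le B^\top
\]
is PSD. From \eqref{eq:head}, \eqref{eq:dual} and $\|B(a)\|\le C(1+a)\sqrt n$ we get $\|\Xi-B(a)H^\top/n\|\le C\delta(1+a)$. Taking traces and using \eqref{eq:gap},
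\[
0\le\frac{\kappa^2}{2a}-ca+C\delta(1+a).
\]
For small $\delta_0$ this forces $a\le a_0$.

The averages $B(a)H^\top/n$ and $B(a)Z^\top Q/n$ converge to their means uniformly in $a\in[0,a_0]$, at a rate independent of $\Sigma,M,Q$. This follows from Chebyshev's inequality on a grid and the Lipschitz property. Claim (i) follows. So does (ii), because $\bar WD^{-1}Q=\rho BZ^\top Q/n$ and $\|Z^\top Q\|\le C\sqrt n$.
\end{proof}

\noindent\textbf{Proof of part (a).} If $\Gamma$ is not balanced, the distance from $R(a,\Gamma)$ to the PSD cone has a positive minimum over $a\in[0,a_0]$. By Lemma~\ref{lem:key}(i) there is $\delta>0$ such that, for large $n$, $\Wc$ is not $\delta$-aligned with probability at least $1-\epsilon_n$. Lemma~\ref{lem:align} finishes the proof.

\medskip\noindent\textbf{Proof of part (b).} Write $\Gamma=\Theta\Theta^\top$ with $\Theta\in\V^{k-1}$. For a fixed $(k-1)\times(k-1)$ matrix $D_0\succ0$, take $\Sigma=(D_0/n)\oplus(I_{p'}/p')$. Let $h=\Theta g$, where $g$ is the first block of $z$.

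Let $p'\to\infty$ with $n$ fixed. The Gram matrix of the second block tends to $I_n$. So the second block of $\bar W_{\mathcal C}$ tends to zero, and the first tends to the minimizer of
\[
\tfrac12\tr(AD_0^{-1}A^\top)+\frac1n\sum_i\ell(Ag_i,y_i).
\]
As $n\to\infty$, this converges to the population minimizer $A(D_0)$, which solves $AD_0^{-1}=\E[b(Ag,y)g^\top]$. By Lemma~\ref{lem:align} and a diagonal argument, it suffices to make the direction of $A(D_0)$ tend to that of $\Theta$.

Suppose $R=R(a,\Gamma)$ is PSD. Then $\Omega=\Theta^+R(\Theta^+)^\top$ is PSD, and $\E[b(ah,y)g^\top]=\Theta\Omega$.

If $a=0$, then $R=\kappa L\Gamma$, so $\Omega\succ0$. With $D_0=\epsilon\Omega^{-1}$ we get $A(D_0)/\epsilon\to\Theta$ as $\epsilon\to0$.

If $a>0$, take $D_0^{-1}=\Omega/a+\epsilon I$. At $\epsilon=0$ the population objective is minimized by $A=a\Theta$, and it remains to check uniqueness. If $A'$ is another minimizer, then $\ell(\cdot,y)$ is affine on the segment from $Ag$ to $A'g$ for all $g$ and $y$. The square of a nonnegative convex function is affine only if it is constant. So $\langle b(Ag,y),(A'-A)g\rangle=0$ for all $y$. For small $g$ the vectors $b(Ag,y)$ are close to $\kappa Pe_y$ and span $\V$. Hence $A'=A$. \qed

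\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Argument sketch.} Consistency forces $\Theta$ to satisfy an analytic equation. If this held on a set of positive measure, it would extend to teachers whose class vectors are collinear. The following lemma, proved in Appendix~\ref{app:line}, rules that out.

\begin{lemma}\label{lem:noline}
Fix a rule and $\gamma\ge0$. There is a nonzero $\theta\in\V$ such that, for $g\sim\mathcal N(0,1)$ and $y\sim\pi(\theta g)$, no $a>0$ satisfies $\E[b(a\theta g,y)g]=a\gamma\theta$.
\end{lemma}

Let $G(a,\Theta)=\E[b(a\Theta g,y)g^\top]$. This function is jointly continuous, and $G(0,\Theta)=\kappa L\Theta$. Let $\mathcal O\subset\V^d$ be the set of matrices of rank $k-1$. It has full measure and at most two connected components. Since $k-1\ge2$, the closure of each component contains every matrix of rank one.

\smallskip\noindent\textbf{Step 1: Analyticity.}
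The Gaussian density is analytic in a nondegenerate covariance, so $L$ is real analytic on $\mathcal O$. We claim that $G$ is real analytic on $(0,\infty)\times\mathcal O$. We have $G=R\Gamma^+\Theta$ and
\[
R(a,\Gamma)=\frac1a\,\E_{f\sim\mathcal N(0,a^2\Gamma)}\sum_y\pi_y(f/a)\,b(f,y)f^\top.
\]
So it suffices that $\beta\mapsto\pi_y(\beta f)$ be holomorphic, and bounded uniformly in $f$, on the sector $|\operatorname{Im}\beta|<\operatorname{Re}\beta/\log(2k)$. Write $\pi_y(\beta f)=e^{-\beta s_y}/\sum_ce^{-\beta s_c}$ with $s_c=\max_jf_j-f_c$. One term of the denominator equals $1$. Terms with $s_c\operatorname{Re}\beta\le\log(2k)$ have positive real part, and the others have modulus below $1/(2k)$. So the denominator has real part at least $1/2$, which proves the claim.

\smallskip\noindent\textbf{Step 2: The limiting equation.}
If $\rho=0$ for infinitely many $n$, Lemmas~\ref{lem:align} and~\ref{lem:key} prove the theorem along those $n$. Otherwise define
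\[
S_n(\tau)=V_n^\top D(D+\tau I)^{-1}V_n,
\]
which lies between $0$ and $I$ and tends to $I$ as $\tau\to0$. Let $\tau_n=1$ if $\tr S_n(1)\ge1/2$. Otherwise choose $\tau_n\in(0,1)$ with $\tr S_n(\tau_n)=1/2$. Pass to a subsequence on which $\tau_n\to\tau$ and $S_n(\tau_n)\to S_*$. Then $S_*\ne0$, and $\tr S_*=1/2$ if $\tau=0$. This subsequence depends only on $(\Sigma_n,V_n)$. In the bi-level ensemble, $DV_n=(1+o(1))n^{1-q-r}V_n$, so the whole sequence converges.

Suppose the conclusion fails for some $\Theta\in\mathcal O$. By Lemma~\ref{lem:align}, along a further subsequence there are outcomes in the event of Lemma~\ref{lem:key} for which $\Wc$ is $o(1)$-aligned, with scales $a_n\to a\in[0,a_0]$. Here we apply that lemma with $Q=D(D+\tau_nI)^{-1}V_n$. Part (ii) gives
\begin{equation}\label{eq:limit}
\frac{a_n}{\tau_n}\big(\Theta(I-S_*)+o(1)\big)=G(a_n,\Theta)S_*+o(1).
\end{equation}
We show that this confines $\Theta$ to a null set.

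\smallskip\noindent\textbf{Step 3: The case $\tau=0$.}
Here $I-S_*$ is invertible, so $a_n/\tau_n$ is bounded and $a=0$. Thus $L\Theta S'$ is a multiple of $\Theta$, where $S'=S_*(I-S_*)^{-1}$ is PSD and nonzero. This is an analytic condition. If it holds on a set of positive measure, it holds on a component of $\mathcal O$, and by continuity for all $\Theta$ of rank one.

Take $\Theta=\theta v^\top$, where $v$ is a unit eigenvector of $S'$ with positive eigenvalue. Then $L\theta=\E[\pi(\theta g)g]$, with $g$ now a scalar Gaussian, is parallel to $\theta$ for every $\theta\in\V$. Choose $\theta$ with distinct nonzero entries and scale it to infinity. The expectation tends to $(e_{\arg\max\theta}-e_{\arg\min\theta})/\sqrt{2\pi}$. Since $k\ge3$, this is not parallel to $\theta$, a contradiction.

\smallskip\noindent\textbf{Step 4: The case $\tau>0$.}
Now \eqref{eq:limit} gives $a\Theta(I-S_*)=\tau G(a,\Theta)S_*$. If $a=0$ then $\Theta S_*=0$. If $a>0$ and $S_*$ is singular, then $\Theta$ vanishes on $\ker S_*$. Each of these confines $\Theta$ to a proper subspace. In the remaining case,
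\begin{equation}\label{eq:stat}
G(a,\Theta)=a\Theta\Omega,\qquad a>0,
\end{equation}
where $\Omega=(S_*^{-1}-I)/\tau$ is PSD and does not depend on $\Theta$.

For any $\Theta\ne0$, consider $a\mapsto\langle G(a,\Theta)-a\Theta\Omega,\Theta\rangle$. Its value at $0$ is $\kappa\tr(L\Gamma)>0$. By \eqref{eq:gap} it is negative for large $a$. By \eqref{eq:curv} it is strictly decreasing, with negative derivative when $\Theta\in\mathcal O$. So it has a unique root $a(\Theta)>0$. This root is continuous on $\Theta\ne0$, and analytic on $\mathcal O$ by the implicit function theorem.

Hence \eqref{eq:stat} is the analytic condition $G(a(\Theta),\Theta)=a(\Theta)\Theta\Omega$. If it holds on a set of positive measure, then as in Step 3 it holds for all $\Theta=\theta v^\top$. Fix a unit vector $v$ and multiply by it on the right. This contradicts Lemma~\ref{lem:noline} with $\gamma=v^\top\Omega v$. \qed

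\subsection{Proof of Theorem~\ref{thm:repair}}

\noindent\textbf{Part (a).} Choose $\eta\to0$ so slowly that $\tr S^2=o(n\eta^2\varsigma^2)$. Let subscript $1$ denote the eigendirections with $S_{jj}>\eta\varsigma$, and subscript $2$ the others. Block $1$ has dimension $o(n)$, and Assumption~\ref{ass} gives $\|\bar M_2\|\to0$.

In this proof let $D=\Sigma/\lambda_*=S(I-S)^{-1}$. Then $\tr D_2\sim n$, $\|D_2\|=o(\varsigma\sqrt n)$ and $\|D_2\|_{\rm op}=o(\varsigma)$. By \eqref{eq:gram}, $K=Z_2^\top D_2Z_2/n$ tends to $I$ in operator norm. So does $Z_1Z_1^\top/n$. We have
\[
\bar W_{\rm MNI}=BZ^\top D/n,\qquad B=Y(K+Z_1^\top D_1Z_1/n)^{-1},\qquad\|B\|=O_P(\sqrt n).
\]
Block $2$ of $\bar W_{\rm MNI}$ has norm at most $\|B\|\|D_2Z_2\|_{\rm op}/n=o_P(\varsigma)$. Call block $1$ $A$. It satisfies $B=(Y-AZ_1)K^{-1}$ and $AD_1^{-1}=BZ_1^\top/n$. Eliminating $B$,
\[
A(I+ES_1)=US_1,\qquad E=Z_1K^{-1}Z_1^\top/n-I,\qquad U=YK^{-1}Z_1^\top/n.
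\]
Here $\|E\|_{\rm op}=o_P(1)$. Also $U=YZ_1^\top/n+o_P(1)=L\bar M_1+o_P(1)$, by Stein's lemma and Chebyshev's inequality.

Let $\Pi$ project onto the row space of $\bar M_1$. Since $\Gamma$ is nondegenerate, Assumption~\ref{ass} gives $\|\Pi(S_1-\varsigma I)\|=o(\varsigma)$. So $U\Pi S_1=\varsigma(L\bar M_1+o_P(1))$. The Gaussian matrix $(I-\Pi)Z_1$ is independent of $(Y,K)$, so
\[
\|U(I-\Pi)S_1\|^2=O_P(\tr S^2/n)=o_P(\varsigma^2).
\]
This proves the limit. By Lemma~\ref{lem:align}, $T\Wm$ is consistent if and only if $TL$ is a positive multiple of $P$.

\medskip\noindent\textbf{Part (b).} The scores of a training point with label $y$ are $f=L^+e_y$, and $Lf=Pe_y$. For $c\ne y$ this reads $\sum_j\omega_{cj}(f_c-f_j)=-1/k<0$, so $f_c$ is not maximal. Hence $y$ is the unique maximizer.

\medskip\noindent\textbf{Part (c).} The proof of (a) is unchanged with $n-o(n)$ samples, so $\|\bar W'/\varsigma-L\bar M\|\to0$. As a function of $T'=\varsigma T$, the held-out loss is convex, and it converges pointwise in probability to $-\E\log\pi_y(T'Lh)$. By Gibbs' inequality, the unique minimizer of this limit with $T'=PT'P$ is $L^+$. Thus $\varsigma\hat T\to L^+$ in probability. Consistency follows from (a). Zero training error follows from the finitely many strict inequalities in (b). \qed

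\subsection{Proof of Theorem~\ref{thm:total}}

\noindent\textbf{Step 1: All rules have the same limit.} Put $\varsigma=n^{1-q-r}\to0$. In the stated range, $(\sqrt n\|\Sigma\|+n\|\Sigma\|_{\rm op})/p=O(\varsigma)$. So \eqref{eq:gram} gives $X^\top X=p(I+o_P(1))$ and $\sqrt n\|\Sigma Z\|_{\rm op}/p=O_P(\varsigma)$. By \eqref{eq:kkt} with $\rho=p$, every rule has $\|pB-\kappa Y\|=o_P(\sqrt n)$. Hence $\bar W_{\mathcal C}=\kappa\bar W_{\rm MNI}+o_P(\varsigma)$. By Theorem~\ref{thm:repair}(a), the rescaled scores converge to $Lh$, whose entries are $(Lh)_c=\sum_j\omega_{cj}(h_c-h_j)$.

\smallskip\noindent\textbf{Step 2: The teacher.} Let $\Phi$ be the standard normal distribution function, and fix $J$ with $\Phi(1)^J\le\epsilon/4$. Before centering, let $h_c=\beta\sigma_cg_c$ with $g\sim\mathcal N(0,I_k)$. Set $\sigma_c=\sigma=1+\epsilon$ for $J$ \emph{heavy} classes, and $\sigma_c=1$ for the other, \emph{light}, classes. Let $\phi_c,\Phi_c$ be the density and distribution function of $\sigma_cg_c$. By Stein's lemma, for $c\ne j$,
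\[
\beta\omega_{cj}=-\frac{\E[\pi_c(h)g_j]}{\sigma_j}\longrightarrow\int\phi_c\phi_j\prod_{l\ne c,j}\Phi_l\qquad(\beta\to\infty).
\]
On $x\ge\sqrt{\log k}$, the heavy--light integrand is at least $k^{(1-\sigma^{-2})/2}/\sigma$ times the light--light integrand. For large $k$, the rest of the line contributes at most $e^{-k^{1/3}}$ to the light--light integral, while $[\sqrt{2\log k},\sqrt{2\log k}+1]$ contributes at least $k^{-3}$. So for large $k$, and then large $\beta$, the two weights satisfy $\omega_{\rm LL}\le k^{-c}\omega_{\rm HL}$ with $c=c(\epsilon)>0$. Increase $\beta$ until the Bayes error is at most $\epsilon/4$.

\smallskip\noindent\textbf{Step 3: The wrong class wins.} For large $k$, the following hold together with probability at least $1-\epsilon/2$. Some heavy $g_c$ exceeds $1$, the light $g_c$ have average below $1/2$, $\max_c|g_c|<2\sqrt{\log k}$, and the largest logit is light. On this event the heavy class with the largest logit has score at least $\beta(k-J)\omega_{\rm HL}/2$. Every light class has score at most $8\beta\sqrt{\log k}\,(J\omega_{\rm HL}+k\omega_{\rm LL})$, which is strictly smaller for large $k$. So the limiting classifier disagrees with the Bayes classifier on this event, and its error is at least $1-3\epsilon/4$. Since the inequality between scores is strict, Step 1 transfers the bound to $\Wc$. \qed

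\section{Conclusion and future work}
With three or more classes, a favorable spectrum does not make overfitting benign. The targets must also match the geometry of the classes, and no fixed label-symmetric rule achieves this outside a null set of teachers.

One question about the order of quantifiers remains. For the MNI, almost every teacher defeats all covariances at once. For the SVM, we prove that each covariance sequence fails for almost every teacher, and that an open set of teachers defeats all covariances. We do not know whether that open set has full measure. By Theorem~\ref{thm:balance}, this is a question about the finite-dimensional integral $R(a,\Gamma)$. Our rules constrain only score differences, so the one-vs-all SVM is covered only where it agrees with the MNI. We have also not treated a growing number of classes or non-Gaussian features.

\appendix

\section{Collinear teachers}\label{app:line}

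We study two close classes that are far from all the others. Separating the pair from the rest requires one value of the scale $a$, and separating its two members requires another.

Throughout, $g\sim\mathcal N(0,1)$ and $w=e_1-e_2$. With $u_*=P(e_1+e_2)$, define for $a>0$
\[
\chi_a(x)=\frac{e^x(1-ax)_+-(1+ax)}{e^x+1},\qquad
\mathcal I(a)=\int_\R\sum_y\pi_y(\xi u_*)\,\langle b(a\xi u_*,y),\xi u_*\rangle\,d\xi.
\]

\begin{lemma}\label{lem:line}
Let $u\in\V$ be nonzero with $u_1=u_2=\max_cu_c$. Fix $s>0$, and let $\theta_t=tu+sw$ and $y\sim\pi(\theta_tg)$. Suppose that along a sequence $t\to\infty$ there are $a_t,\eta_t\ge0$ with
\begin{equation}\label{eq:line}
\E[b(a_t\theta_tg,y)g]=\eta_t\theta_t.
\end{equation}
\begin{itemize}
\item[(i)] Then $\eta_t\to0$, $a_t$ eventually stays in a compact subset of $(0,\infty)$, and $u\in\rec C_1$.
\item[(ii)] Suppose also that $u=u_*$, that $a_t\to a$, and that $-Pe_c\in\rec C_y$ whenever $c\ne y$. Then
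\[
\E[g\chi_a(2sg);\,g>0]=0,\qquad\mathcal I(a)=\lim\sqrt{2\pi}\,\|u\|^2t^3\eta_t\in[0,\infty].
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of (i)]
The convex function $\varphi(\alpha)=\E\ell(\alpha\theta_tg,y)$ has $\varphi'(a_t)=-\eta_t\|\theta_t\|^2\le0$. So $\varphi(a_t)\le\varphi(0)\le\kappa^2/2$. By Cauchy--Schwarz, $\eta_t\|\theta_t\|\le\kappa$, and hence $\eta_t\to0$.

For $g>0$ we have $\pi_1\ge1/k$ and $\pi_2=e^{-2sg}\pi_1$. Also $g(\pi_1-\pi_2)\ge0$ for all $g$. Thus $\E\gap^2$ and $\E[g(\pi_1-\pi_2)]$ are bounded below by positive constants independent of $t$. The first bound and \eqref{eq:gap} show that $a_t$ is bounded above.

Swapping classes $1$ and $2$ fixes $u$. Hence $\langle b(a_ttgu,y),w\rangle$ is zero for $y\ge3$, is at least $1$ for $y=1$, and takes the opposite value for $y=2$. Pair \eqref{eq:line} with $w$ and use the Lipschitz property to get
\[
2s\eta_t\ge\E[g(\pi_1-\pi_2)]-2sa_t.
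\]
So $a_t$ is eventually bounded away from zero.

Finally, $\varphi(a_t)\le\kappa^2/2$ gives $g_t\in[1,2]$ with $\dist(a_ttg_tu,C_1)=O(1)$. Since $a_ttg_t\to\infty$ and $C_1$ is closed and convex, $u\in\rec C_1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\varepsilon_y=1$ for $y\le2$ and $\varepsilon_y=-1$ otherwise. The hypothesis gives $\varepsilon_yu\in\rec C_y$ and $w\in\rec C_1$. So
\[
\ell_y(T,x)=\ell(\varepsilon_yTu+xw,\,y)
\]
is convex and nonincreasing in $T$. Put $\Delta_y(T,x)=\ell_y(T,x)-\ell_y(\infty,x)$.

\smallskip\noindent\textbf{Step 1: Limits in $T$.} We claim that $\ell_1(\infty,x)=\ell_2(\infty,-x)=(\frac12-x)_+^2$, that $\ell_y(\infty,\cdot)$ is constant for $y\ge3$, and that
\begin{equation}\label{eq:dom}
\Delta_y(2T,x)\le C(1+|x|)\Delta_y(T,0)\qquad\text{for }T\ge\max(\kappa/\|u\|,|x|).
\end{equation}
For $y\ge3$ the hypothesis gives $\ell_y(T+|x|,0)\le\ell_y(T,x)\le\ell_y(T-|x|,0)$, which proves both claims.

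Now let $y=1$; the case $y=2$ is symmetric. The margin condition gives $\ell_1(T,x)\ge(\frac12-x)_+^2$. Averaging over permutations of classes $3,\dots,k$ shows that $C_1$ contains points $T''u+\alpha w$ with $\alpha$ arbitrarily close to $\frac12$. So $\ell_1(\infty,0)=\frac14$.

By the same symmetry, $\Pi_1(Tu)=T'u+\alpha_Tw$ with $\alpha_T\ge\frac12$. Since $\dist(Tu,C_1)\le\kappa$, we have $T'\le2T$ and $\alpha_T\le\kappa$. Also $\alpha_T^2\le\ell_1(T,0)$, so $\alpha_T-\frac12\le\Delta_1(T,0)$. The point $2Tu+\max(x,\alpha_T)w$ lies in $C_1$. Hence $\ell_1(2T,x)\le(\alpha_T-x)_+^2$, which proves both claims.

\smallskip\noindent\textbf{Step 2: The component along $w$.} Pair \eqref{eq:line} with $w$. The right side tends to zero. Terms with $\varepsilon_yg<0$ have $\pi_y\le e^{-t|g|/2}$ and $\|b\|\le C(1+t|g|)$, so they vanish in the limit. The other terms have $\|b\|\le\kappa+C|g|$ and
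\[
\langle b,w\rangle=-\partial_x\ell_y(a_tt|g|,\,a_tsg).
\]
When convex functions converge pointwise to a differentiable limit, their derivatives converge locally uniformly. So these terms tend to $(1-2asg)_+$ for $y=1$, to $-(1+2asg)$ for $y=2$, and to $0$ for $y\ge3$. Dominated convergence gives the first identity.

\smallskip\noindent\textbf{Step 3: The component along $u$.} Pair \eqref{eq:line} with $u$ and substitute $\xi=tg$:
\[
\sqrt{2\pi}\,\|u\|^2t^3\eta_t=\int_\R\sum_y\pi_y(\xi\theta_t/t)\,\langle b(a_t\xi\theta_t/t,y),\xi u\rangle\,e^{-\xi^2/2t^2}\,d\xi.
\]
The integrand converges pointwise to that of $\mathcal I(a)$. Terms with $\varepsilon_y\xi<0$ are dominated by $C(1+\xi^2)e^{-|\xi|/2}$. In the other terms the inner product equals
\[
-a_t^{-1}T\,\partial_T\ell_y(T,x)\ge0,\qquad T=a_t|\xi|,\quad x=a_ts\xi/t.
\]
If $\mathcal I(a)=\infty$, Fatou's lemma finishes the proof. Otherwise, since $\pi_y(\xi u)\ge1/k$ in these terms,
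\[
\int_0^\infty\Delta_y(T,0)\,dT=-\int_0^\infty T\,\partial_T\ell_y(T,0)\,dT<\infty.
\]
For $t\ge4s$ and $T\ge4\kappa/\|u\|$, convexity and \eqref{eq:dom} give
\[
-T\,\partial_T\ell_y(T,x)\le2\Delta_y(T/2,x)\le C(1+|x|)\Delta_y(T/4,0).
\]
The factor $(1+|x|)e^{-\xi^2/2t^2}$ is bounded, and $T\ge c|\xi|$. So dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noline}]
Suppose the equation has a solution for every nonzero $\theta$. Then \eqref{eq:line} holds with $\eta_t=a_t\gamma$ for all $u$ and $s$. Lemma~\ref{lem:line}(i) with $u=-Pe_3$ gives $\gamma=0$ and $-Pe_3\in\rec C_1$. By symmetry, the recession hypothesis of (ii) holds. So for every $s>0$ there is $a_s>0$ with
\[
\mathcal I(a_s)=0,\qquad\E[g\chi_{a_s}(2sg);\,g>0]=0.
\]
By \eqref{eq:curv}, $\mathcal I$ has at most one zero. Thus $a_s=a$ does not depend on $s$, and
\[
\int_0^\infty x\chi_a(x)e^{-x^2/8s^2}\,dx=0\qquad\text{for all }s>0.
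\]
Uniqueness of the Laplace transform forces $\chi_a=0$ on $(0,\infty)$. But $\chi_a(x)<0$ for $x\ge1/a$.
\end{proof}

\section{Proofs for specific geometries}\label{app:geo}

\subsection{Proof of Proposition~\ref{prop:which}(a)}
For the MNI, $R(a,\Gamma)=L\Gamma-a\Gamma$. This is symmetric exactly when $L\Gamma=\Gamma L$, and in that case $R(0,\Gamma)$ is PSD.

\smallskip\noindent\textbf{Measure zero.} Write $[L,\Gamma]=L\Gamma-\Gamma L$. The map $\epsilon\mapsto[L(\epsilon^2\Gamma_0),\Gamma_0]$ is smooth, and its Taylor coefficients at $0$ are polynomials in $\Gamma_0$. Suppose they all vanished identically, and take $\Gamma_0=\theta\theta^\top$. Then every Taylor coefficient of $\E[\pi(\epsilon\theta g)g]$ would be parallel to $\theta$. These include positive multiples of all odd coefficients of $x\mapsto\pi(x\theta)$. By analyticity, $\pi(x\theta)-\pi(-x\theta)$ would be parallel to $\theta$ for all $x$. This fails as $x\to\infty$ if $\theta$ has distinct nonzero entries.

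So one of the polynomials is nonzero. For almost every $\Gamma_0$ there are therefore $c,j>0$ with
\begin{equation}\label{eq:weak}
\big\|[L(\epsilon^2\Gamma_0),\epsilon^2\Gamma_0]\big\|\ge c\,\epsilon^j\qquad\text{for all small }\epsilon.
\end{equation}
In particular the analytic function $[L,\Gamma]$ is not identically zero, so its zero set is null.

\smallskip\noindent\textbf{Three classes.} Let $d_1=h_2-h_3$, $d_2=h_3-h_1$, $d_3=h_1-h_2$ and $\psi(h)=\sum_c\pi_c(h)d_c$. Since $\V$ is a plane, $L\Gamma=\E[\pi(h)h^\top]$ is symmetric if and only if $\E\psi(h)=0$. Put $\mathsf s(x)=\sinh\sqrt x/\sqrt x$. Using $(d_1-d_2)d_3=d_2^2-d_1^2$ and its cyclic shifts,
\[
\psi(h)+\psi(-h)=\frac{2\sum_{\rm cyc}(d_1-d_2)\sinh d_3}{\sum_ce^{h_c}\sum_ce^{-h_c}}
=\frac{2\det\big[1,\ d_c^2,\ \mathsf s(d_c^2)\big]_{c=1}^3}{\sum_ce^{h_c}\sum_ce^{-h_c}}.
\]
Since $\mathsf s$ is strictly convex, this has the sign of the Vandermonde determinant of $(d_1^2,d_2^2,d_3^2)$.

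The $d_c^2$ form a basis of the quadratic forms on $\V$, so $h$ has density proportional to $\exp(-\sum_cq_cd_c^2)$ for some real $q_c$. Averaging over permutations of the classes, $\E\psi(h)$ is a positive multiple of
\[
\int_\V\big(\psi(h)+\psi(-h)\big)\det\big[e^{-q_cd_j^2}\big]_{c,j}\,dh.
\]
This is zero if two of the $q_c$ agree. Otherwise the integrand has a constant nonzero sign almost everywhere, because $\det[e^{x_cy_j}]>0$ for strictly increasing sequences $x$ and $y$ \cite{Kar}. Two of the $q_c$ agree exactly when a transposition preserves $\Gamma$, that is, when the triangle is isosceles. \qed

\subsection{Proof of Proposition~\ref{prop:which}(b)}
By \eqref{eq:gap}, the values of $a$ with $\tr R(a,\Gamma)\ge0$ are bounded, locally uniformly in $\Gamma\ne0$. Since $R$ is continuous, the unbalanced set is open among all nonzero geometries, including degenerate ones.

For the SVM, $b(f,y)$ is a nonnegative combination of the vectors $e_y-e_c$. The optimality conditions for the projection show that
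\begin{equation}\label{eq:active}
b(f,y)=Pe_y-f\qquad\text{whenever }\min_cf_c\ge-1/k.
\end{equation}
We also use the bound $\diag\pi-\pi\pi^\top\preceq I/2$.

\smallskip\noindent\textbf{Weak signal.} Let $\Gamma=\epsilon^2\Gamma_0$. By \eqref{eq:active}, $R(a,\Gamma)=L\Gamma-a\Gamma+O(e^{-c/\epsilon^2})$ uniformly in $a\le1$. By \eqref{eq:weak}, this is not symmetric for almost every $\Gamma_0$ and small $\epsilon$. For $a\ge1$, \eqref{eq:curv} gives $\tr R(a,\Gamma)\le\tr R(1,\Gamma)<0$.

\smallskip\noindent\textbf{Strong signal.} We first show that $\mathcal I(1/2)<0$. The vector $h=\xi u_*$ takes a high and a low value. If $\min_ch_c/2\ge-1/k$, then by \eqref{eq:active} the integrand is
\[
\langle\pi(h)-\pi(0),h\rangle-\|h\|^2/2\le0.
\]
Otherwise, for a high label $y$, the vector $b(h/2,y)$ is $e_y$ minus the uniform distribution on the high classes, so $\langle b,h\rangle=0$. For a low label, $\langle b,h\rangle\le0$, strictly so for large $|\xi|$ by \eqref{eq:gap}. This proves the claim. The same description shows that $\mathcal I$ is finite and continuous. It is nonincreasing, so it is negative on $[\frac12-\gamma,\infty)$ for some $\gamma>0$.

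Choose $s$ so small that $\E[g\tanh(sg)]/(2s)>\frac12-\gamma$, and let $\theta_t=tu_*+sw$. The geometry $\theta_t\theta_t^\top$ is balanced exactly when \eqref{eq:line} has a solution. Suppose this happens along a sequence $t\to\infty$. Lemma~\ref{lem:line} gives $a$ with $\mathcal I(a)\ge0$ and $\E[g\chi_a(2sg);g>0]=0$. Since $\chi_a(x)\ge\tanh(x/2)-ax$, the second identity forces $a>\frac12-\gamma$. This contradicts the first. So $\theta_t\theta_t^\top$ is unbalanced for all large $t$, and by openness so are nearby nondegenerate geometries. \qed

\subsection{Equal weights for three classes}
Let $k=3$, $\xi=h_2-h_3$ and $\zeta=h_1-(h_2+h_3)/2$. With $K=2\cosh(\xi/2)$, we have $\omega_{12}-\omega_{13}=\E\Psi(\xi,\zeta)$, where
\[
\Psi(\xi,\zeta)=\frac{2\sinh(\xi/2)}{e^\zeta+2K+K^2e^{-\zeta}}.
\]
Let $\phi$ be the joint density of $(\xi,\zeta)$. Since $\Psi$ is odd in $\xi$ and $\phi$ is even,
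\[
\omega_{12}-\omega_{13}=\int_{\xi,\zeta>0}\big(\Psi(\xi,\zeta)-\Psi(\xi,-\zeta)\big)\big(\phi(\xi,\zeta)-\phi(\xi,-\zeta)\big)\,d\xi\,d\zeta.
\]
The first factor is positive because $K>1$. The second has the sign of $2\E\xi\zeta=\E(h_1-h_3)^2-\E(h_1-h_2)^2$. So the three weights are equal if and only if the triangle is equilateral, that is, $\Gamma\propto P$. \qed

\end{document}
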